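\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\def\R{\mathbb{R}}
\def\U{\mathcal{U}}
\def\Z{\mathcal{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Feasibility and Convergence for the Wang--Hu Economic MPC Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the main theorem of Wang and Hu on economic MPC with non-monotonic Lyapunov functions. Under their assumptions of continuity, compact constraints, positive definite tracking costs and a terminal decrease condition, the scheme stays feasible from every feasible initial state, and the closed loop converges to the steady state. Feasibility takes one induction. Convergence follows by taking an upper limit in the controller's own update law, so no multi-step Lyapunov decrease has to be derived. The monotonic scheme is a special case, and the average performance bound follows with equality.
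\end{abstract}

\section{Introduction}
A controller for the heating and cooling of a building should use little energy and should also bring each zone to its set-point. Tracking model predictive control (MPC) deals with the second task by minimizing a positive definite cost \cite{MRRS00}. Economic MPC deals with the first by minimizing the operating cost itself. That cost need not penalize the distance to the set-point, so convergence has to come from elsewhere.

One source of convergence is a structural property such as strong duality or strict dissipativity \cite{DAR11,AAR12}. Another is a constraint that makes an auxiliary tracking function decrease \cite{HLC12,HWS15,Z15,HSY16}. A decrease at every step is more than convergence requires. This observation underlies non-monotonic and flexible Lyapunov functions \cite{AP08,L09}, as well as later finite-step and flexible-step MPC schemes \cite{NGGW19,FEG22}.

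Wang and Hu \cite{WH18} designed an economic MPC scheme in which the tracking function is bounded by a level computed from data $m$ steps old. Their main result \cite[Theorem~2]{WH18} asserts recursive feasibility and convergence. They obtain feasibility from four lemmas, each covering a different range of times. For convergence, they derive an $m$-step decrease inequality for the level, split time into residue classes modulo $m$, and show that the decrement vanishes on each class. From this they infer that the tracking function vanishes too. We know of no other proof of the theorem. All comparisons and numbered references below concern the arXiv version of \cite{WH18}.

The proof given here replaces the four lemmas by one inequality, (\ref{eq:all}), and the convergence estimates by one identity, (\ref{eq:limit}). The inequality says that the shifted control sequence meets every bound issued so far. The identity is the limit of the update law at a cluster point of the predictions, and only the steady state can satisfy it.

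The scheme, the theorem and the shift inequality of Lemma~\ref{lem:shift} are due to Wang and Hu. The lemma is proved again here, and no cited result is used in any proof. The general tools are classical. Shifting the previous solution is the standard device of MPC \cite{MRRS00}. Treating the state and the control sequence as one variable, and relying on feasibility alone, come from suboptimal MPC \cite{SMR99,ABRR17}. Evaluating a monotone quantity at a cluster point is the idea behind LaSalle's invariance principle \cite{L76} and Zangwill's convergence theorem \cite{Z69}. The contribution of this note is the shorter argument obtained by applying these tools directly to the update laws.

Section~\ref{sec:pre} lists the assumptions and Section~\ref{sec:scheme} describes the controller. The theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:av} treats the average cost, and Section~\ref{sec:con} concludes.

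Throughout, $x(t),u(t)$ are the closed-loop state and input, $x_k,u_k$ are predicted values, and $\pmb u=(u_0,\dots,u_{N-1})$ for a horizon $N\ge1$. As in \cite{WH18}, a function is \emph{positive definite} with respect to a point if it is continuous, zero at that point and positive elsewhere. A \emph{cluster point} of a sequence is the limit of a subsequence.

\section{Preliminaries and problem statement}\label{sec:pre}
The plant is
\begin{align}\label{eq:sys}
x(t+1)=f(x(t),u(t)),\qquad t=0,1,\dots,
\end{align}
with constraints $x(t)\in X\subseteq\R^{n_x}$ and $u(t)\in U\subseteq\R^{n_u}$, and with economic stage cost $l_e(x,u)$. The target is a steady state $x_s=f(x_s,u_s)$. In \cite{WH18} it is the economically best admissible one, but this plays no role in the proof.

The design data are a terminal set $X_f$, a terminal law $\kappa_f$, and costs $l,\delta$ on $X\times U$ and $l_f,\gamma$ on $X$. Each of the following conditions is among the standing hypotheses of \cite{WH18}, although the numbering differs.

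\textbf{A1.} Both $f$ and $l_e$ are continuous.

\textbf{A2.} The sets $X$, $U$ and $X_f\subseteq X$ are compact, with $x_s\in X_f$ and $u_s\in U$.

\textbf{A3.} The costs $l,\delta$ are positive definite with respect to $(x_s,u_s)$, and $l_f,\gamma$ with respect to $x_s$.

\textbf{A4.} If $x\in X_f$ and $u=\kappa_f(x)$, then $u\in U$, $f(x,u)\in X_f$ and
\begin{align}\label{eq:term}
l(x,u)+(N-1)\delta(x,u)+l_f(f(x,u))\le l_f(x)-\gamma(x).
\end{align}

A pair $z=(x,\pmb u)$ determines predicted states $x_0=x$ and $x_{k+1}=f(x_k,u_k)$. Call $z$ a \emph{plan} starting at $x$, and write $\pmb u\in\U(x)$, if $(x_k,u_k)\in X\times U$ for $0\le k<N$ and $x_N\in X_f$. By A1 and A2, the set $\Z$ of all plans is closed in $X\times U^N$, hence compact. It contains the steady plan $z_s=(x_s,(u_s,\dots,u_s))$.

\section{Economic MPC with Lyapunov-based constraints}\label{sec:scheme}
\subsection{The tracking function and its decrement}
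For $z\in\Z$, put
\begin{align}
V^\delta(z)&=\sum_{k=0}^{N-1}\big(l(x_k,u_k)+k\delta(x_k,u_k)\big)+l_f(x_N),\\
J^\delta(z)&=l(x_0,u_0)+\sum_{k=1}^{N-1}\delta(x_k,u_k)+\gamma(x_N).
\end{align}
Both functions are positive definite on $\Z$ with respect to $z_s$. Indeed, all their terms are continuous, non-negative and zero at $z_s$. If $z\ne z_s$, then $(x_k,u_k)\ne(x_s,u_s)$ for some $k<N$, and each function contains the positive value of $l$ or $\delta$ at that pair.

\begin{lemma}\label{lem:shift}
Assume A1--A4. For $z\in\Z$, let $u_N=\kappa_f(x_N)$ and $z^+=(x_1,(u_1,\dots,u_N))$. Then $z^+\in\Z$ and $V^\delta(z^+)\le V^\delta(z)-J^\delta(z)$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:shift}:} The predicted states of $z^+$ are $x_1,\dots,x_N$ and $x_{N+1}=f(x_N,u_N)$. Since $x_N\in X_f\subseteq X$, A4 gives $u_N\in U$ and $x_{N+1}\in X_f$, so $z^+\in\Z$. Both $V^\delta(z^+)$ and $V^\delta(z)-J^\delta(z)$ contain the sum
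\begin{align*}
\sum_{k=1}^{N-1}\big(l(x_k,u_k)+(k-1)\delta(x_k,u_k)\big).
\end{align*}
After it is cancelled, the claimed inequality is exactly (\ref{eq:term}) at $x=x_N$. $\Box$

\subsection{The scheme of Wang and Hu}
Fix an integer $m\ge1$ and scalars $\beta\in(0,1]$, $\tau\in[0,1)$. The online problem $\mathbb P_e^m(x,\xi,\zeta)$ is
\begin{subequations}\label{eq:P}
\begin{align}
\min_{\pmb u\in\U(x)}\quad&\sum_{k=0}^{N-1}l_e(x_k,u_k)\\
\textrm{s.t.}\quad&V^\delta(x,\pmb u)\le\xi,\label{eq:cxi}\\
&V^\delta(x,\pmb u)-\beta J^\delta(x,\pmb u)\le\zeta.\label{eq:czeta}
\end{align}
\end{subequations}
Its objective is continuous and its feasible set is compact, so it has a minimizer whenever it is feasible.

At time $t$ the controller picks any minimizer $\pmb u_t^*$ of $\mathbb P_e^m(x(t),\xi_t,\zeta_t)$ and applies its first entry as $u(t)$. Write $z_t=(x(t),\pmb u_t^*)$. The bounds start from
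\begin{align}\label{eq:init}
\zeta_0=\xi_0=\dots=\xi_{m-1}=V_{\max}:=\max_{z\in\Z}V^\delta(z)
\end{align}
(see Remark~\ref{rem:init}) and evolve by
\begin{align}
\zeta_{t+1}&=V^\delta(z_t)-\beta J^\delta(z_t),&&t\ge0,\label{eq:zeta}\\
\xi_t&=\max\{\tau\xi_{t-m},\ \zeta_{t-m+1}\},&&t\ge m.\label{eq:xi}
\end{align}

\section{Recursive feasibility and convergence}\label{sec:main}
The next statement is \cite[Theorem~2]{WH18}, with $m=1$ also allowed. Part (i) names two problems. The first is the one the controller solves, and the second is the one printed in the statement in \cite{WH18}.

\begin{theorem}\label{thm:main}
Assume A1--A4 and $\U(x(0))\ne\emptyset$. Let $m\ge1$, $\beta\in(0,1]$ and $\tau\in[0,1)$, and control (\ref{eq:sys}) by the scheme (\ref{eq:P})--(\ref{eq:xi}). Then:\\
(i) $\mathbb P_e^m(x(t),\xi_t,\zeta_t)$ and $\mathbb P_e^m(x(t+1),\xi_t,\zeta_t)$ are feasible for every $t\ge0$.\\
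(ii) $V^\delta(x(t),\pmb u_t^*)\to0$ and $J^\delta(x(t),\pmb u_t^*)\to0$.\\
(iii) $x(t)\to x_s$ and $u(t)\to u_s$.
\end{theorem}
\textbf{Proof of Theorem \ref{thm:main}:} (i) Since $J^\delta\ge0$, a plan with $V^\delta\le\min\{\xi,\zeta\}$ satisfies both (\ref{eq:cxi}) and (\ref{eq:czeta}). By (\ref{eq:init}), the problem at $t=0$ is therefore feasible. Suppose $z_0,\dots,z_t$ have been obtained. By (\ref{eq:zeta}), their constraints (\ref{eq:czeta}) read
\begin{align}\label{eq:mono}
\zeta_0\ge\zeta_1\ge\dots\ge\zeta_{t+1}.
\end{align}
Every $\xi_j$ with $j\le t+1$ is bounded below by a member of this chain, namely $\zeta_0$ if $j<m$ and $\zeta_{j-m+1}$ otherwise. Together with Lemma~\ref{lem:shift} and $\beta\le1$, this gives
\begin{align}\label{eq:all}
V^\delta(z_t^+)\le\zeta_{t+1}\le\min\{\xi_j,\zeta_j\},\quad 0\le j\le t+1.
\end{align}
The plan $z_t^+$ starts at $x(t+1)$. Taking $j=t+1$ completes the induction, and $j=t$ gives the second assertion.

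(ii) and (iii) By (\ref{eq:init}), (\ref{eq:xi}) and (\ref{eq:mono}), every $\xi_t$ lies in $[0,V_{\max}]$, so $L=\limsup_{t\to\infty}\xi_t$ is finite. Let $\bar z\in\Z$ be any cluster point of $(z_t)$. Along a subsequence with $z_t\to\bar z$, (\ref{eq:cxi}) gives $V^\delta(\bar z)\le L$, and (\ref{eq:zeta}) gives $\zeta_{t+1}\to V^\delta(\bar z)-\beta J^\delta(\bar z)$. Being monotone, the whole sequence $(\zeta_t)$ has this limit. Taking upper limits in (\ref{eq:xi}) now yields
\begin{align}\label{eq:limit}
L=\max\{\tau L,\ V^\delta(\bar z)-\beta J^\delta(\bar z)\}.
\end{align}
If $\bar z\ne z_s$, then $L\ge V^\delta(\bar z)>0$ and $J^\delta(\bar z)>0$. Both entries of the maximum are then smaller than $L$, which is impossible. Thus $z_s$ is the only cluster point of a sequence in the compact set $\Z$, and so $z_t\to z_s$. This contains (iii), and (ii) follows by continuity. $\Box$

\begin{remark}
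For $m=1$ and $\tau=0$ one has $\xi_t=\zeta_t$, because $\zeta_t\ge0$ by (\ref{eq:all}). Constraint (\ref{eq:czeta}) is then redundant, and the scheme is the monotonic Algorithm~1 of \cite{WH18}. Hence \cite[Theorem~1]{WH18} needs no separate proof. Also, optimality of $\pmb u_t^*$ was never used, so any feasible point of each online problem may replace the minimizer.
\end{remark}

\begin{remark}
The original argument passes through the comparison $V^\delta\ge J^\delta$ and the estimate
\begin{align*}
\xi_{t+m}\le\xi_t-\min\{1-\tau,\beta\}J^\delta(z_t).
\end{align*}
Its final step, from $J^\delta(z_t)\to0$ to $V^\delta(z_t)\to0$, still rests on positive definiteness and compactness. The proof above uses those two properties once and needs neither the comparison nor the estimate. The estimate does have a by-product that (\ref{eq:limit}) does not give, namely $\sum_tJ^\delta(z_t)<\infty$, but this is not part of the theorem. As in \cite{WH18}, the theorem asserts convergence and makes no claim of stability in the sense of Lyapunov.
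\end{remark}

\begin{remark}\label{rem:init}
Definition (\ref{eq:init}) follows the text of \cite{WH18}, which introduces $V_{\max}$ as the largest value of $V^\delta$. Display (21) there prints the unmodified cost $V=\sum_{k<N}l(x_k,u_k)+l_f(x_N)$ instead. The proof above works unchanged for any finite common initial value in (\ref{eq:init}) that makes the problem at $t=0$ feasible. It therefore covers the printed value too, whenever the scheme can start with it.

That proviso cannot be dropped. Take $f(x,u)=x+u$, $x_s=u_s=0$, $N=2$, $X=[-2,2]$, $U=[-1,1]$ and $X_f=[-0.1,0.1]$, with $\kappa_f(x)=-x$ on $X_f$. Let $l=x^2+u^2$, $\delta=10\,l$, $\gamma=x^2$ and $l_f=23x^2$. Then A1--A4 hold and $V\le10.23$ on $\Z$. The state $x(0)=2$ admits $\pmb u=(-1,-1)$, but every plan starting there has $x_1\ge1$ and hence $V^\delta\ge15$. So the $V$ in that display should be read as $V^\delta$.
\end{remark}

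\section{Average economic performance}\label{sec:av}
In \cite[Theorem~3]{WH18}, a telescoping argument based on optimality bounds the asymptotic average cost by $l_e(x_s,u_s)$. Convergence of both state and input gives the exact value directly.

\begin{corollary}\label{cor:av}
Under the hypotheses of Theorem~\ref{thm:main},
\begin{align*}
\lim_{T\to\infty}\frac1{T+1}\sum_{t=0}^{T}l_e(x(t),u(t))=l_e(x_s,u_s).
\end{align*}
\end{corollary}
\textbf{Proof of Corollary \ref{cor:av}:} By Theorem~\ref{thm:main}(iii) and A1, the summands converge to $l_e(x_s,u_s)$. Their averages therefore do too. $\Box$

\section{Conclusion}\label{sec:con}
The theorem of Wang and Hu has been proved under its original hypotheses by one induction and one passage to the limit. Constraint (\ref{eq:czeta}) makes $\zeta_t$ non-increasing, which keeps the shifted plan feasible. Constraint (\ref{eq:cxi}) and the update law for $\xi_t$ then exclude every cluster point except the steady plan. The delay $m$ disappears in the limit, which is why the monotonic and non-monotonic schemes have the same proof.

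\begin{thebibliography}{99}
\footnotesize

\bibitem{MRRS00}
D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert. Constrained model predictive control: Stability and optimality. \emph{Automatica}, 36(6):789--814, 2000.

\bibitem{DAR11}
M.~Diehl, R.~Amrit, and J.~B. Rawlings. A Lyapunov function for economic optimizing model predictive control. \emph{IEEE Trans. Automatic Control}, 56(3):703--707, 2011.

\bibitem{AAR12}
D.~Angeli, R.~Amrit, and J.~B. Rawlings. On average performance and stability of economic model predictive control. \emph{IEEE Trans. Automatic Control}, 57(7):1615--1626, 2012.

\bibitem{HLC12}
M.~Heidarinejad, J.~Liu, and P.~D. Christofides. Economic model predictive control of nonlinear process systems using Lyapunov techniques. \emph{AIChE Journal}, 58(3):855--870, 2012.

\bibitem{HWS15}
D.~He, L.~Wang, and J.~Sun. On stability of multiobjective NMPC with objective prioritization. \emph{Automatica}, 57:189--198, 2015.

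\bibitem{Z15}
V.~M. Zavala. A multiobjective optimization perspective on the stability of economic MPC. \emph{IFAC-PapersOnLine}, 48(8), 2015.

\bibitem{HSY16}
D.~He, J.~Sun, and L.~Yu. Economic MPC with a contractive constraint for nonlinear systems. \emph{Int. J. Robust and Nonlinear Control}, 26, 2016.

\bibitem{AP08}
A.~A. Ahmadi and P.~A. Parrilo. Non-monotonic Lyapunov functions for stability of discrete time nonlinear and switched systems. In \emph{Proc. 47th IEEE Conf. Decision and Control}, pages 614--621, 2008.

\bibitem{L09}
M.~Lazar. Flexible control Lyapunov functions. In \emph{Proc. American Control Conference}, pages 102--107, 2009.

\bibitem{NGGW19}
N.~Noroozi, R.~Geiselhart, L.~Gr\"une, and F.~R. Wirth. Control of discrete-time nonlinear systems via finite-step control Lyapunov functions. arXiv:1908.09660, 2019.

\bibitem{FEG22}
A.~F\"urnsinn, C.~Ebenbauer, and B.~Gharesifard. Flexible-step model predictive control based on generalized Lyapunov functions. arXiv:2211.02780, 2022.

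\bibitem{WH18}
Z.~Wang and G.~Hu. Economic MPC of nonlinear systems with non-monotonic Lyapunov functions and its application to HVAC control. arXiv:1707.05044, 2017. Journal version: \emph{Int. J. Robust and Nonlinear Control}, 28(6):2513--2527, 2018.

\bibitem{SMR99}
P.~O.~M. Scokaert, D.~Q. Mayne, and J.~B. Rawlings. Suboptimal model predictive control (feasibility implies stability). \emph{IEEE Trans. Automatic Control}, 44(3):648--654, 1999.

\bibitem{ABRR17}
D.~A. Allan, C.~N. Bates, M.~J. Risbeck, and J.~B. Rawlings. On the inherent robustness of optimal and suboptimal nonlinear MPC. \emph{Systems \& Control Letters}, 106:68--78, 2017.

\bibitem{L76}
J.~P. LaSalle. \emph{The Stability of Dynamical Systems}. SIAM, 1976.

\bibitem{Z69}
W.~I. Zangwill. \emph{Nonlinear Programming: A Unified Approach}. Prentice-Hall, 1969.

\end{thebibliography}

\end{document}
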